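\documentclass[aps,pra,onecolumn,floatfix]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\tr}{{\rm tr}\,}
\newcommand{\Av}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\D}{\mathsf{D}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Estimation of qudit pure states with block measurements\\ and limited classical communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the estimation of an isotropically distributed pure state of dimension $d$ from $N\simeq\alpha d$ copies, measured in disjoint blocks of at most $k$ copies, in the limit $d\to\infty$. The collective bound on the average fidelity tends to $\alpha/(1+\alpha)$. We prove that if $k$ is fixed, $\alpha\le10^{-5}k^{-7}$, and the measuring devices receive only $o(d)$ bits of communication, then the fidelity tends to zero, whatever the measurements and the data processing. Neither restriction on the resources can be dropped. Without communication the fidelity stays positive for $\alpha>1/k$, so the critical number of copies is $d/k^{\Theta(1)}$. With one message of $bd$ bits, for any $b>0$, individual von Neumann measurements keep it positive for every $\alpha>0$. For each fixed $k$ and small enough $\alpha$, therefore, entangled measurements on $k$ copies cannot replace classical communication, and of order $d$ bits are necessary and sufficient.
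\end{abstract}

\maketitle

\section{Introduction}\label{introduction}

An observer who holds several copies of an unknown quantum state has two ways of improving on independent measurements of them. She can measure some of the copies jointly, or she can let early outcomes guide later measurements. Both are costly in a laboratory, so one would like to know when they are needed and whether one can stand in for the other.

For $N$ copies of a pure state of dimension $d$, the best collective measurement has average fidelity $(N+1)/(N+d)$~\cite{mp,hayashi,bm}. When $d$ is fixed and $N$ is large, individual measurements reproduce this value to first order in $1/N$~\cite{hayashi,gill-massar}. Bagan, Monras and Mu\~noz-Tapia~\cite{bmm} compared local schemes for a qubit with and without classical communication, and showed that measuring along random directions is asymptotically enough. They closed by asking about qudits when the number of copies is comparable to the number of parameters. We show here that the role of communication changes completely in that regime.

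The number of copies needed for accurate tomography is now well understood, for individual measurements~\cite{haah,lowe-nayak,chlls} and for joint measurements on blocks~\cite{cll,keskin,nayak-zhou}. For pure states and constant accuracy it is of order $d$ in all these models, so these results do not separate them. Large advantages of adaptivity are known for specially constructed families of states~\cite{goldar}. Closer to our question are the thresholds for weak recovery in phase retrieval~\cite{mondelli,dudeja,maillard}, below which no estimate is correlated with the signal. They are derived for specified random ensembles of linear measurements. We need a bound for all measurements, whose amplitudes are arbitrary polynomials of degree $k$ in the state, and it has to survive some communication.

The setting is the following. A unit vector $\psi\in\C^d$ is drawn from the isotropic distribution. A \emph{$(k,B)$ scheme} divides $N$ copies of $\psi$ among laboratories, with at most $k$ copies in each. The laboratories share randomness but no entanglement. Each may apply any quantum operations to its own copies, over any number of rounds, and send unlimited classical reports to a referee. The only signals they receive are public broadcasts by the referee, whose complete record takes at most $2^B$ values. This includes every protocol of local operations and classical communication in which the laboratories publicly exchange $B$ bits before their final reports. At the end the referee guesses a unit vector $\hat\psi$, and the average fidelity is
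\begin{equation}
F=\Av\,|\hat\psi^\dagger\psi|^2 .
\end{equation}
We call a scheme \emph{fixed} if $B=0$. Our main result is the following.

\begin{theorem}\label{main}
For every integer $k\ge1$ and every $\epsilon>0$ there are $\delta>0$ and $d_0$ such that, if $d\ge d_0$ and $N\le10^{-5}d/k^7$, every $(k,B)$ scheme satisfies
\begin{equation}\label{tail}
\Pr\bigl(|\hat\psi^\dagger\psi|^2\ge\epsilon\bigr)\le 2^Be^{-\delta d}.
\end{equation}
In particular, in this range of $N$, $F\to0$ as $d\to\infty$ if $k$ is fixed and $B=o(d)$.
\end{theorem}

Two simple schemes show that both conditions in the last sentence are needed.

\begin{proposition}\label{schemes}
Let $N=\lfloor\alpha d\rfloor$ and $d\to\infty$.
(a) If $k$ is fixed and $\alpha>1/k$, there are $(k,0)$ schemes with $\liminf F>0$.
(b) For all $\alpha>0$ and $b>0$ there are $(1,bd)$ schemes, with von Neumann measurements and one broadcast, that have $\liminf F>0$.
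\end{proposition}

Thus a positive critical value of $N/d$ exists when $k$ is bounded and $B=o(d)$, and it disappears if $k\to\infty$ or $\liminf B/d>0$. For any given $k$ and small enough $\alpha$, individual measurements that are adapted once outperform all fixed measurements on blocks of $k$ copies.

Section~\ref{positive} describes the two schemes. Section~\ref{fixed} contains the main argument, which shows that the fidelity of fixed measurements vanishes. In Sec.~\ref{adaptive} this is strengthened to an exponential bound and extended to schemes with communication. We conclude in Sec.~\ref{conclusions}. Two inequalities used in Sec.~\ref{fixed} are proved in the appendices.

\section{Schemes with nonvanishing fidelity}\label{positive}

\subsection{Collective measurements on blocks}\label{blocks}

Apply the optimal covariant measurement~\cite{hayashi} to each of $M=\lfloor N/k\rfloor$ blocks. Its outcome is a unit vector $v$ with density proportional to $|v^\dagger\psi|^{2k}$. For $k=1$ it amounts to measuring in a random basis, as in Ref.~\cite{bmm}. Multiply $v$ by an independent radius whose square has the Gamma distribution of shape $d+k$. The resulting vector has density proportional to $|z^\dagger\psi|^{2k}e^{-\|z\|^2}$. Its component along $\psi$ has mean square $k+1$, and its component in $\psi^\perp$ is an independent standard Gaussian.

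Let $Z$ be the matrix with these $M$ columns, let $z_\parallel=\psi^\dagger Z$, and let $Z_\perp$ be the remaining rows. We use the following result~\cite{bbp,baik-silverstein}. Suppose that a $d\times M$ matrix has independent centered complex Gaussian entries, of variance $\ell$ in one row and $1$ in the others, and that $d/M\to c$. Then its squared operator norm divided by $M$ tends in probability to $(1+\sqrt c)^2$ if $\ell=1$, and to the strictly larger value $\ell+c\ell/(\ell-1)$ if $\ell>1+\sqrt c$.

The law of $\|Z\|_{\rm op}$ depends on $z_\parallel$ only through its length, and $\|Z\|_{\rm op}$ is $1$-Lipschitz in this row. The result therefore applies to $Z$, with $\ell=k+1$ and $c=k/\alpha$. The condition $\ell>1+\sqrt c$ is then $\alpha>1/k$. If $\hat\psi$ is the top left singular vector of $Z$, then
\begin{equation}
|\hat\psi^\dagger\psi|\ge\frac{\|Z\|_{\rm op}-\|Z_\perp\|_{\rm op}}{\|z_\parallel\|},
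\end{equation}
and the right hand side has a positive limit. This proves Proposition~\ref{schemes}(a). By covariance, the fidelity is the same for every $\psi$.

\subsection{One step adaptive}

As in the two stage method of Ref.~\cite{gill-massar}, we adapt the measurements only once. Here the first stage selects a subspace. Put $t=\alpha/(2+\alpha)$ and fix an integer $L\ge3/t$. Measure $N_1=\lfloor N/2\rfloor$ copies in the standard basis, and let $S$ be the set of outcomes $i$ whose count $n_i$ is at least $L$.

All vectors of counts with sum $N_1$ are equally likely. Hence $\Pr(n_1\ge L)\to t^L$ and $\Pr(n_1,n_2\ge L)\to t^{2L}$, so $|S|/d\to t^L$ in probability. The referee broadcasts $S$ if $|S|\le2t^Ld$ and gives up otherwise. For $L$ large enough this takes at most $bd$ bits.

Given the counts, $(|\psi_i|^2)$ has the Dirichlet distribution with parameters $n_i+1$. The projection $\psi_S$ of $\psi$ on $\C^S$ therefore satisfies
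\begin{equation}
\|\psi_S\|^2\ge\frac{(L+1)|S|}{N_1+d}-o(1)
\end{equation}
with probability tending to one. Measure each of another $N_1$ copies in an independent random basis of $\C^S$, completed by the other standard vectors. Since $Lt\ge3$, at least $2|S|$ outcomes fall in $\C^S$ with probability tending to one. They are independent outcomes of the scheme of Sec.~\ref{blocks} with $k=1$, for the state $\psi_S/\|\psi_S\|$ in dimension $|S|$. That scheme has positive limiting fidelity at $\alpha=2$, and $\|\psi_S\|^2$ is bounded away from zero. This proves Proposition~\ref{schemes}(b).

\section{Fixed measurements}\label{fixed}

The goal of this section is the following statement.

\begin{proposition}\label{weak}
Fix $k$. The supremum of $F$ over all fixed schemes with $M\le d/(2\cdot10^4k^8)$ laboratories, each holding at most $k$ copies, tends to zero as $d\to\infty$.
\end{proposition}

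We integrate the fidelity by parts repeatedly. Every new laboratory that enters the expansion brings a factor $\sqrt{M/d}$. Cumulant and orthogonal expansions are used in a similar spirit to bound estimators of low polynomial degree~\cite{schramm-wein,sohn-wein}. Our difficulty is that $j$ laboratories can enter in $j!$ orders, and for structured measurements these terms add coherently. We choose weights that absorb this factorial.

Throughout, $O(\cdot)$ and $o(\cdot)$ refer to $d\to\infty$. They may depend on $k$ and on the order of the expansion, but not on the measurements. Norms of matrices and tensors are Euclidean, and Gaussian vectors are complex.

\subsection{Outcomes and guess}

We may fix all the shared randomness, give each laboratory exactly $k$ copies, and refine its measurement to one of rank one on the symmetric subspace. An outcome is then a nonzero symmetric $k$-linear form $\phi$ on $\C^d$. We write $\phi(x)=\phi(x,\dots,x)$, and $\phi(x^b,\cdot)$ for the tensor obtained by inserting $x$ in $b$ slots. The probability of $\phi$ is $|\phi(\psi)|^2$. Completeness reads $\sum_\phi\phi(V)\overline{\phi(W)}=W^\dagger P_kV$, where $P_k$ projects on the symmetric subspace. For continuous outcomes the sums are integrals.

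The partial trace of $P_k$ over $k-m$ factors is $(\tr P_k/\tr P_m)P_m$. Hence, for $W\in(\C^d)^{\otimes m}$,
\begin{equation}\label{complete}
\sum_\phi\|\phi(W,\cdot)\|^2\le\frac{m!}{k!}\,(d+k)^{k-m}\|W\|^2 .
\end{equation}

Put $g=\sqrt d\,\psi$. Let $\chi=(\phi_1,\dots,\phi_M)$ be the list of outcomes and $G(\chi)=\hat\psi\hat\psi^\dagger$ the guess. For vectors $h,u$ with $u^\dagger h\ne0$, a function $H(\chi)$, and $T\subseteq\{1,\dots,M\}$, define
\begin{equation}\label{components}
\E_l^{h,u}H=\sum_{\phi_l}\frac{\phi_l(h)\overline{\phi_l(u)}}{(u^\dagger h)^k}\,H,\qquad
G_T^{h,u}=\prod_{l\in T}(1-\E_l^{h,u})\prod_{l\notin T}\E_l^{h,u}\,G .
\end{equation}
These are unchanged when $h$ or $u$ is rescaled, and $G_T^{h,u}$ depends on $\chi$ only through $\phi_T=(\phi_l)_{l\in T}$. We omit the superscripts when $h=u=g$. In that case $\E_l$ averages over the $l$th outcome, and the $G_T$ form the orthogonal decomposition of Hoeffding~\cite{hoeffding}. If $\|H\|_\psi^2$ denotes the mean of $\|H\|^2$ over the outcomes given $\psi$, then
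\begin{equation}\label{parseval}
\sum_T\|G_T\|_\psi^2=\|G\|_\psi^2=1 .
\end{equation}

\subsection{Weights}

To each outcome we attach a positive number $\nu_l$ and a nonzero positive semidefinite matrix $Q_l$, both depending on $g$:
\begin{equation}\label{nuQ}
\nu_l=\sum_{b=0}^k\frac{k!}{b!}\|\phi_l(g^b,\cdot)\|^2,\qquad
x^\dagger Q_lx=\sum_{b=0}^{k-1}\frac{k!}{b!}\|\phi_l(x,g^b,\cdot)\|^2 .
\end{equation}
With $x_1,x_2$ independent standard Gaussian vectors, let $q_l=x_1^\dagger Q_lx_1+x_2^\dagger Q_lx_2$ and
\begin{equation}\label{weights}
\nu_T=\prod_{l\in T}\nu_l,\qquad p_T=\Av_{x_1,x_2}\prod_{l\in T}q_l,\qquad
\omega_T=\Av_{x_1,x_2}\prod_{l\in T}(\nu_l+q_l).
\end{equation}
Clearly $\omega_T\ge\max(\nu_T,p_T)$. The weight $p_T$ is large when many outcomes point in the same direction. In Appendix~\ref{appframe} we prove
\begin{equation}\label{frame}
\sum_{l\in T}p_{T\setminus l}\,Q_l\le2p_T\openone .
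\end{equation}
In Appendix~\ref{appshift} we show that Eq.~\eqref{parseval} survives, up to an exponential factor, when these weights replace the probabilities. For fixed $j$ and large $d$,
\begin{equation}\label{bessel}
d^{-kj}\,\Av_g\sum_{|T|=j}\sum_{\phi_T}\omega_T\|G_T\|^2\le2A^j,\qquad A=250k^3 .
\end{equation}

\subsection{Expansion in diagrams}

Write $\bar\partial_i=\partial/\partial\bar g_i$. If $f$ is smooth away from the origin and positively homogeneous of degree $2a+1$, then Gaussian integration by parts, in polar coordinates, gives
\begin{equation}\label{ibp}
\Av_g\,g_if=\frac{d}{d+a}\,\Av_g\,\bar\partial_if
\end{equation}
for the average over the sphere $\|g\|^2=d$. On this sphere Eq.~\eqref{components} yields $\bar\partial_i\E_l=\Delta_{li}(1-\E_l)$, where
\begin{equation}
\Delta_{li}H=kd^{-k}\sum_{\phi_l}\phi_l(g)\,\overline{\phi_l(e_i,g^{k-1})}\,H
\end{equation}
and $e_i$ is the standard basis. The row vectors $U_T=g^\dagger G_T/\sqrt d$ satisfy $\|U_T\|\le\|G_T\|$ and
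\begin{equation}\label{derivative}
\bar\partial_iU_T=\sum_{l\notin T}\Delta_{li}U_{T\cup l}+R_{Ti},\qquad
R_{Ti}=\frac{e_i^\dagger G_T}{\sqrt d}-\sum_{l\in T}\Delta_{li}U_T .
\end{equation}
The adjoint of Eq.~\eqref{complete} with $m=k$ gives $\sum_i\|\Delta_{li}H\|^2\le k^2d^{-k-1}\sum_{\phi_l}|\phi_l(g)|^2\|H\|^2$. Moreover $|\phi_l(g)|^2\le\nu_l$ and $\sum_{\phi_l}\nu_l=O(d^k)$. Together with Eq.~\eqref{bessel} this shows that
\begin{equation}\label{remainder}
d^{-kj}\,\Av_g\sum_{|T|=j}\sum_{\phi_T}\nu_T\sum_i\|R_{Ti}\|^2=O(1/d).
\end{equation}

A \emph{diagram} $\Gamma$ of order $j$ has a root and vertices $1,\dots,j$. Each vertex stands for a tensor $\phi\otimes\bar\phi$. It has $k$ numbered out legs, the slots of $\phi$, and $k$ numbered in legs, the slots of $\bar\phi$. The root stands for the identity matrix, with one external index and one out leg. An \emph{arc} leads from an out leg to an in leg and contracts their indices, and each leg carries at most one arc. The other legs are \emph{free}. Free out legs are filled with $g$ and free in legs with $\bar g$. There is always one more free out leg than there are free in legs.

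For $|T|=j$, let $K_{\Gamma,T}\in\C^d$ be the sum of these contractions over the $j!$ bijective assignments of the outcomes $\phi_T$ to the vertices. Define
\begin{equation}\label{value}
\langle\Gamma\rangle=d^{-kj}\,\Av_g\sum_{|T|=j}\sum_{\phi_T}U_TK_{\Gamma,T}.
\end{equation}
The diagram $\Gamma_0$ consisting of the root alone has $K=g$, so $\langle\Gamma_0\rangle=\sqrt d\,F$.

Order the out legs by vertex, starting with the root, and then by leg number. Write $K_{\Gamma,T}=\sum_ig_iK^i_{\Gamma,T}$ by opening the first free out leg, and apply Eq.~\eqref{ibp} to $f=U_TK^i_{\Gamma,T}$. The derivative acts either on a free in leg or on $U_T$. By Eq.~\eqref{derivative},
\begin{equation}\label{step}
\langle\Gamma\rangle=\lambda\Bigl[k\langle\Gamma^+\rangle+\sum_{\Gamma'}\langle\Gamma'\rangle+r(\Gamma)\Bigr],\qquad
r(\Gamma)=d^{-kj}\,\Av_g\sum_{|T|=j}\sum_{\phi_T,i}R_{Ti}K^i_{\Gamma,T},
\end{equation}
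with $0<\lambda\le1$. In $\Gamma^+$ the opened leg is joined to in leg number $1$ of a new vertex $j+1$. We call this a \emph{tree arc}. The diagrams $\Gamma'$ are obtained by joining the opened leg to one of the free in legs of $\Gamma$.

Fix $J\ge1$, start from $\Gamma_0$, and apply Eq.~\eqref{step} to every diagram of order less than $J$. A step of the second kind uses up a free in leg, so the process ends after a number of steps that does not depend on $d$. We call the resulting diagrams of order $J$ \emph{final}. Each is reached by only one sequence of steps, so its coefficient is at most $k^J$.

\subsection{Size of a diagram}

The $j$ tree arcs of a diagram form a spanning tree directed away from the root. Let $\tau(\Gamma)\ge j$ be the largest size of a set of arcs with no directed cycle, where a loop counts as a cycle. We call $\Gamma$ \emph{leading} if $\tau(\Gamma)=j$. Let $b_v$ be the number of free in legs of vertex $v$, and $m_v$ the number of its out legs that are free or carry tree arcs. We claim that, for every $g$,
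\begin{equation}\label{crude}
\sum_{\phi_T}\frac{\|K_{\Gamma,T}\|^2+\sum_i\|K^i_{\Gamma,T}\|^2}{\nu_T}=O(d^{kj+1-\tau(\Gamma)}),
\end{equation}
and that leading diagrams satisfy
\begin{equation}\label{fine}
\sum_{\phi_T}\frac{\|K_{\Gamma,T}\|^2}{p_T}\le2^jj!\,\sigma(\Gamma)^2(d+k)^{kj+1-j},\qquad
\sigma(\Gamma)=\prod_{v=1}^j\frac{\sqrt{b_v!\,m_v!}}{k!}.
\end{equation}

Both are immediate for $j=0$. Otherwise, put the vertices in some order, with the root first, and remove them one at a time, leaving an open index on each arc that is cut. Consider the removal of a vertex $v$ with outcome $\phi_l$, and suppose that $a_v$ of its arcs lead to later vertices. Let $X$ be the tensor formed by $v$ and the later vertices, and $X'$ the tensor formed by the later vertices alone. Note that $X'$ does not depend on $\phi_l$.

We build $X$ from $X'$ in two steps. First we attach $\phi_l$. Its $a_v$ slots that lead forward are contracted with $X'$, its free slots are filled with $g$, and its other slots, including those of loops, are left open. By Eq.~\eqref{complete} the resulting tensor $Z_l$ satisfies
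\begin{equation}\label{half}
\sum_{\phi_l}\|Z_l\|^2\le\frac{m!}{k!}(d+k)^{k-a_v}\|X'\|^2,
\end{equation}
where $m$ is the number of slots that are not left open. Then we attach $\bar\phi_l$. This gives $X=C_lZ_l$, where $C_l$ is the tensor $\overline{\phi_l(g^{b_v},\cdot)}$ regarded as a matrix. Its columns are indexed by the loops and the arcs from later vertices, and its rows by the arcs from earlier vertices. It acts as the identity on all other indices.

To prove Eq.~\eqref{crude}, choose an order in which $\tau(\Gamma)$ arcs lead forward, so that $\sum_va_v=\tau(\Gamma)-1$. Treat each of the $j!$ assignments separately, and use $\|C_l\|^2\le\nu_l$ and Eq.~\eqref{half} at every vertex. For $K^i$ one free slot is left open instead, which does not change the power of $d$.

To prove Eq.~\eqref{fine}, use the order $1,\dots,j$. In a leading diagram only the tree arcs lead forward. Hence $m=m_v$, the matrix $C_l$ has a single row index, and $C_lC_l^\dagger\le(b_v!/k!)Q_l$. For a set $S$ of $j-v+1$ laboratories, let $X_v(S)$ be the tensor formed by $v,\dots,j$, summed over all assignments of $\phi_S$. Then $X_v(S)=\sum_{l\in S}C_lZ_l$, where $Z_l$ is built from $X_{v+1}(S\setminus l)$. The Schwarz inequality and Eq.~\eqref{frame} give
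\begin{equation}
\|X_v(S)\|^2\le\Bigl\|\sum_{l\in S}p_{S\setminus l}C_lC_l^\dagger\Bigr\|_{\rm op}\sum_{l\in S}\frac{\|Z_l\|^2}{p_{S\setminus l}}
\le2p_S\frac{b_v!}{k!}\sum_{l\in S}\frac{\|Z_l\|^2}{p_{S\setminus l}} .
\end{equation}
Since $p_{S\setminus l}$ does not depend on $\phi_l$, Eq.~\eqref{half} now yields
\begin{equation}
\sum_{\phi_S}\frac{\|X_v(S)\|^2}{p_S}\le2\,\frac{b_v!\,m_v!}{k!^2}(d+k)^{k-a_v}
\sum_{l\in S}\sum_{\phi_{S\setminus l}}\frac{\|X_{v+1}(S\setminus l)\|^2}{p_{S\setminus l}} .
\end{equation}
Iterating down to $X_{j+1}=p_\emptyset=1$ proves Eq.~\eqref{fine}. Notice that it contains $j!$, where the triangle inequality would give $j!^2$.

\subsection{Counting the leading diagrams}

Let $\Gamma$ be leading, and consider an arc that is not a tree arc. It must end at the vertex where it starts or at an ancestor of that vertex, since otherwise adding it to the tree would create no directed cycle. It therefore closes a directed cycle with a path of the tree.

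These cycles share no arcs. Indeed, suppose that two of them contain the same tree arc. Remove that arc from the tree and add the two closing arcs. Both leave the subtree that has been cut off, and no arc enters it. We would then have $j+1$ arcs with no directed cycle, a contradiction.

A final leading diagram is now determined by three choices.
\begin{enumerate}
\item The $J-1$ out legs, besides that of the root, that carry tree arcs. There are at most $\binom{kJ}{J-1}\le(ek)^J$ choices. Since out legs are used in order, this determines the tree. It also determines the free out legs, which are those after the last tree arc.
\item The tree arcs that lie on a cycle. There are at most $2^J$ choices. We then know which out legs of each vertex $v$ lie on cycles. Call their number $c_v$.
\item For each of these out legs, the in leg through which its cycle entered $v$. These in legs are distinct, so there are at most $\prod_vk!/(k-c_v)!$ choices.
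\end{enumerate}
To recover the end of a closing arc from these data, follow its cycle backwards until an in leg other than number $1$ is reached.

We have $b_v\le k-c_v$ and $m_v\le\min(k,k-c_v+a_v)$, where $a_v$ counts the tree arcs leaving $v$. Hence $\sqrt{b_v!\,m_v!}\le(k-c_v)!\,k^{a_v/2}$. The factorials cancel those of the third choice, and $\sum_va_v<J$. Therefore
\begin{equation}\label{count}
\sum_{\Gamma\ {\rm final,\ leading}}\sigma(\Gamma)\le(2ek^{3/2})^J .
\end{equation}

\subsection{The asymptotic limit}

There are at most $M^j/j!$ sets $T$ of size $j$. By the Schwarz inequality with weight $\nu_T$, Eqs.~\eqref{remainder} and~\eqref{crude} give $r(\Gamma)=O(1)$ for every diagram in the expansion. In the same way, Eqs.~\eqref{bessel} and~\eqref{crude} give $\langle\Gamma\rangle=O(1)$ for every final diagram that is not leading. For a final leading diagram we use the weight $p_T$, and Eqs.~\eqref{bessel} and~\eqref{fine} give
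\begin{equation}
|\langle\Gamma\rangle|^2\le[2+o(1)]\,d\,\sigma(\Gamma)^2\,(2AM/d)^J .
\end{equation}
Recalling that $\langle\Gamma_0\rangle=\sqrt d\,F$ and using Eq.~\eqref{count}, we obtain for large $d$
\begin{equation}
F\le2\Bigl(\frac{8e^2k^5AM}{d}\Bigr)^{J/2}+O(d^{-1/2})\le2\,(3/4)^{J/2}+O(d^{-1/2}),
\end{equation}
uniformly over the schemes. Letting first $d\to\infty$ and then $J\to\infty$ proves Proposition~\ref{weak}.

\section{Adaptive measurements}\label{adaptive}

\subsection{An exponential bound}

We first prove E\ignorespaces q.~\eqref{tail} for $B=0$, by the blowing-up method of information theory~\cite{agk}. As long as two laboratories hold at most $k/2$ copies each, we merge them. This leaves $M\le2N/k+1\le d/(5\cdot10^4k^8)+1$ laboratories, which we put in the form used in Sec.~\ref{fixed}. If the claim is false, there is a sequence of fixed schemes with $d\to\infty$ for which $|\hat\psi^\dagger\psi|^2\ge\epsilon$ has probability $e^{-o(d)}$. We will turn it into a sequence that violates Proposition~\ref{weak}.

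Let $\pi_\chi$ be the posterior distribution of $\psi$, and draw $\psi'$ from it independently of $\psi$. By Jensen's inequality, both vectors have fidelity at least $\epsilon$ with $\hat\psi$ with probability $e^{-o(d)}$. Given this event and $\chi$, they are independent and have the same mean projector $\rho$, with $\hat\psi^\dagger\rho\hat\psi\ge\epsilon$. The conditional mean of $|\psi^\dagger\psi'|^2$ is then $\tr\rho^2\ge\epsilon^2$. It follows that $\Pr(|\psi^\dagger\psi'|\ge\epsilon/2)\ge2\eta$ for some $\eta=e^{-o(d)}$. The set
\begin{equation}
\mathcal S=\bigl\{(\psi,\chi):\ \pi_\chi\{v:|v^\dagger\psi|\ge\epsilon/2\}\ge\eta\bigr\}
\end{equation}
thus has probability at least $\eta$.

The states $\tilde\psi$ for which $\mathcal S$ has conditional probability at least $\eta/2$ form a set of measure at least $\eta/2$. We use two standard consequences of concentration of measure~\cite{ledoux}. A set of measure $e^{-o(d)}$ on the unit sphere of $\C^d$ has a neighborhood of radius $o(1)$ and measure $1-o(1)$. The same holds in a product of at most $d$ probability spaces, with Hamming radius $o(d)$.

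With probability $1-o(1)$, then, $\psi$ is within distance $o(1)$ of such a state $\tilde\psi$. The outcome distributions of a laboratory for the two states differ by at most $k\|\psi-\tilde\psi\|$ in total variation. The two lists of outcomes can therefore be coupled so as to differ in $o(d)$ places. Now apply concentration to the list for $\tilde\psi$. We conclude that for some $m=o(d)$, with probability $1-o(1)$, there is $(\tilde\psi,\tilde\chi)\in\mathcal S$ such that $\|\tilde\psi-\psi\|=o(1)$ and $\tilde\chi$ differs from $\chi$ on a set $S$ of at most $m$ laboratories.

Let $\pi_{\chi,S}$ be the posterior computed from the outcomes outside $S$. Put $\Phi_1=\prod_{l\in S}\tilde\phi_l$ and $\Phi_2=\prod_{l\notin S}\phi_l$. These are homogeneous polynomials of degrees $n=k|S|$ and $kM-n$. Let $\|\cdot\|_G$ be the standard Gaussian $L^2$ norm. Bombieri's inequality~\cite{bombieri} states that $\|\Phi_1\Phi_2\|_G\ge\|\Phi_1\|_G\|\Phi_2\|_G$. On the unit sphere, a homogeneous polynomial $\Phi$ of degree $n$ has $|\Phi|^2\le\|\Phi\|_G^2/n!$ and mean square $\|\Phi\|_G^2(d-1)!/(d+n-1)!$. Consequently
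\begin{equation}
\frac{d\pi_{\tilde\chi}}{d\pi_{\chi,S}}(v)=\frac{|\Phi_1(v)|^2\,\Av_\psi|\Phi_2|^2}{\Av_\psi|\Phi_1\Phi_2|^2}\le\binom{d+kM-1}{n}=e^{o(d)} .
\end{equation}
There are only $e^{o(d)}$ sets of size at most $m$. With probability $1-o(1)$, the average of $\pi_{\chi,S}$ over these sets therefore gives mass $e^{-o(d)}$ to $\{v:|v^\dagger\psi|\ge\epsilon/3\}$. By sampling from this average, the referee obtains from $\chi$ alone a list of $L=e^{o(d)}$ unit vectors. With probability $1-o(1)$, one of them has fidelity at least $\epsilon^2/9$.

It remains to pick it out. Measuring $O(\kappa^{-2}\log(Ld))$ further copies individually, in independent Haar random bases, estimates the fidelities of any $L$ given pure states to within $\kappa$, with failure probability at most $1/d$~\cite{hkp}. The bases do not depend on the list, so no communication is involved. Take $\kappa=\epsilon^2/36$ and guess the vector with the largest estimate. This is a fixed scheme with $M+o(d)$ laboratories and $\liminf F\ge\epsilon^2/18$, which contradicts Proposition~\ref{weak}.

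\subsection{Schemes with communication}

Consider any $(k,B)$ scheme, and fix the shared randomness and that of the referee. For each possible record $t$ of broadcasts, there is a fixed scheme in which the laboratories behave as though they had received $t$. Whenever their reports would actually have produced $t$, these reports have the same probability in the two schemes, for every $\psi$. The probability that the original scheme broadcasts $t$ and attains $|\hat\psi^\dagger\psi|^2\ge\epsilon$ is therefore at most $e^{-\delta d}$. Summing over $t$ completes the proof of Theorem~\ref{main}.

Quantum messages can be treated in the same way. Suppose that the laboratories also send each other at most $q$ qubits, on a schedule determined by $t$. Replacing one of these by a maximally mixed qubit is the same as applying a uniformly random Pauli operator to it, and this is the identity with probability $1/4$. Hence Eq.~\eqref{tail} remains true with $B+2q$ in place of $B$.

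\section{Conclusions}\label{conclusions}

For a qubit and many copies, fixed individual measurements asymptotically match the collective bound~\cite{bmm}. We have shown that in high dimension, with few copies per dimension, fixed measurements do not achieve even a constant fraction of that bound. The failure persists under arbitrary entangled measurements on blocks of any fixed size, and under $o(d)$ bits or qubits of communication. On the other hand, one classical message whose length is proportional to $d$ gives individual measurements a positive limiting fidelity at every positive value of $N/d$.

We have not located the threshold exactly. For blocks of $k$ copies and $o(d)$ bits, the critical value of $N/d$ lies between $10^{-5}k^{-7}$ and $k^{-1}$. We expect the upper value to be correct, but the estimates used here lose powers of $k$. Nor have we determined how fast the fidelity vanishes below the threshold, or its best value for a given number of bits per dimension.

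\appendix

\section{}\label{appframe}

Here we prove Eq.~\eqref{frame}, which can be viewed as an averaged form of the optimality condition for maximum likelihood tomography~\cite{hradil}. Both sides are linear in each $Q_l$, so we may assume that $Q_l=y_ly_l^\dagger$ with $y_l\ne0$. Then $q_l=|y_l^\dagger x_1|^2+|y_l^\dagger x_2|^2$. Let
\begin{equation}
W(x_1,x_2)=\pi^{-2d}e^{-\|x_1\|^2-\|x_2\|^2}\prod_{l\in T}q_l .
\end{equation}
For a unit vector $v$, substitute $x_i+z_iv$ for $x_i$, and let $\mathcal L=\partial_{z_1}\partial_{\bar z_1}+\partial_{z_2}\partial_{\bar z_2}$, evaluated at $z=0$. Differentiation gives $\mathcal L\log q_l=|y_l^\dagger v|^2/q_l$. Outside the null set where $W$ vanishes we thus have
\begin{equation}
\mathcal LW\ge W\,\mathcal L\log W=W\Bigl(\sum_{l\in T}\frac{v^\dagger Q_lv}{q_l}-2\Bigr).
\end{equation}
Since $W$ is a polynomial times a Gaussian, $\int\mathcal LW=0$. Integration gives $\sum_lp_{T\setminus l}\,v^\dagger Q_lv\le2p_T$, as required. Two Gaussian vectors are needed here, because with only one $\log q_l$ would be harmonic away from its zeros.

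\section{}\label{appshift}

Here we prove Eq.~\eqref{bessel}. The obstacle is that Eq.~\eqref{parseval} says little about outcomes for which $\phi_l(g)$ is nearly zero. As in Malgrange's method for dividing by a polynomial~\cite{malgrange}, we avoid the zeros by a complex shift: we move the ket $h$ in Eq.~\eqref{components} while the bra $u$ stays in place. The only condition on $M$ that we use is $k^2(k+2)M\le(d-1)/6$.

Let $u$ be uniform on the sphere $\|u\|^2=d$. Given $u$, let $x_0,x_1,x_2$ be independent centered Gaussian vectors in $u^\perp$, with variances $k,1,1$ per coordinate. Put $h=u+x_0$ and $h'=h+x_1+x_2$. Since $u^\dagger h'=d$, the matrix $G_T^{h',u}$ is a holomorphic polynomial in $h'-u$. We will bound from both sides the quantity
\begin{equation}
I=\Av\sum_{|T|=j}\sum_{\phi_T}\prod_{l\in T}|\phi_l(h')|^2\,\|G_T^{h',u}\|^2 .
\end{equation}

\noindent\textit{Upper bound.} Let $s=\|h'-u\|^2/d$ and $v=h'/\|h'\|$. Then $\|h'\|^2=(1+s)d$, and $u$ is proportional to $v+w$, where $w\perp v$ and $\|w\|^2=s$. By unitary invariance, given $s$ and $v$ the direction of $w$ is uniform in $v^\perp$. Thus
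\begin{equation}\label{Iupper}
I=d^{kj}\,\Av\,(1+s)^{kj}\sum_{|T|=j}\|G_T^{v,v+w}\|_v^2 .
\end{equation}
We have $\E_l^{v,v+w}=\E_l^{v,v}+\sum_{n=1}^k\D_l^{(n)}$, where
\begin{equation}
\D_l^{(n)}H=\binom kn\sum_{\phi_l}\phi_l(v)\,\overline{\phi_l(w^n,v^{k-n})}\,H .
\end{equation}
By completeness, $\D_l^{(n)}$ annihilates functions that do not depend on $\phi_l$. Completeness also shows that $\D_l^{(n)}H$ is the contraction of $\bar w^{\otimes n}$ with a tensor that is linear in $H$, independent of $w$, and of norm at most $\binom kn\|H\|_v$. Expanding the products in Eq.~\eqref{components} gives
\begin{equation}
G_T^{v,v+w}=\sum_{\mathbf n}\pm\prod_{l\in S(\mathbf n)}\D_l^{(n_l)}\,G^{v,v}_{T\cup S(\mathbf n)},
\end{equation}
where $\mathbf n\in\{0,\dots,k\}^M$ and $S(\mathbf n)=\{l:n_l>0\}$.

Terms of different total degree $n=|\mathbf n|$ are orthogonal under the average over $w$, and $\Av_w|(w^{\otimes n})^\dagger V|^2\le n!\,s^n(d-1)^{-n}\|V\|^2$ for any tensor $V$. Put $c_{\mathbf n}=\prod_l\binom k{n_l}$, so that $\sum_{|\mathbf n|=n}c_{\mathbf n}=\binom{kM}n\le(kM)^n/n!$. With $z=skM/(d-1)$ and $y=(1+z)^k-1$, the Schwarz inequality within each degree gives
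\begin{equation}
\Av_w\|G_T^{v,v+w}\|_v^2\le\sum_{\mathbf n}z^{|\mathbf n|}c_{\mathbf n}\|G^{v,v}_{T\cup S(\mathbf n)}\|_v^2=\sum_Sy^{|S|}\|G^{v,v}_{T\cup S}\|_v^2 .
\end{equation}
Summing over $T$ and using Eq.~\eqref{parseval},
\begin{equation}\label{maxr}
\Av_w\sum_{|T|=j}\|G_T^{v,v+w}\|_v^2\le\max_{j\le r\le M}\binom rj\,y^{r-j}(1+y)^j .
\end{equation}

Write $s=(k+2)\xi$, so that $1+y\le e^{\xi/6}$. If $\xi\le2$, then $y\le1/2$ and the right hand side of Eq.~\eqref{maxr} is at most $3^j$. If $\xi>2$, it is at most $(2+2y)^M\le e^{M\xi}\le e^{d\xi/18}$. The variable $d\xi$ has the Gamma distribution of shape $d-1$, so $\Pr(\xi>t)\le e^{-d(t-1-\ln t)}\le e^{-dt/7}$ for $t\ge2$. The range $\xi>2$ is therefore negligible in Eq.~\eqref{Iupper}, and
\begin{equation}\label{upper}
I\le[1+o(1)]\,\bigl[3(k+3)^kd^k\bigr]^j .
\end{equation}

\noindent\textit{Two polynomial inequalities.} The first is due to Tr\`eves~\cite{treves}. Let $P$ be a holomorphic polynomial of degree at most $k$, let $\Psi$ be a vector valued holomorphic polynomial, and let $x$ be a centered Gaussian vector of variance $\varsigma$ per coordinate. Then
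\begin{equation}\label{treves}
\Av\,|P|^2\|\Psi\|^2\ge\varsigma^m\frac{(k-m)!}{k!}\,\Av\,\|\nabla^mP\|^2\|\Psi\|^2,\qquad0\le m\le k .
\end{equation}
To see this, rescale to $\varsigma=1$, so that $\partial_i$ is the adjoint of $x_i$. Normal ordering gives $\|P\Psi\|_G^2=\sum_{n\le k}t_n$, where
\begin{equation}
t_n=\frac1{n!}\sum_{i_1,\dots,i_n}\|(\partial_{i_1}\cdots\partial_{i_n}P)^\dagger\Psi\|_G^2
\end{equation}
and the dagger denotes the adjoint of multiplication. The same identity for the components of $\nabla^mP$ gives $\Av\|\nabla^mP\|^2\|\Psi\|^2=\sum_{n=m}^kt_n\,n!/(n-m)!$, and Eq.~\eqref{treves} follows.

The second is Mahler's~\cite{mahler}. If $R(\zeta)=\sum_{c=0}^b\binom bcR_c\zeta^c$, then for every $c$
\begin{equation}\label{mahler}
\log\|R_c\|\le\int_0^{2\pi}\frac{d\theta}{2\pi}\,\log\|R(e^{i\theta})\| .
\end{equation}
For vector valued $R$ this follows from the scalar case by projecting on $R_c$.

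\medskip
\noindent\textit{Lower bound.} Fix $T$, $\phi_T$ and $u$. Let $\phi[h^b]$ denote the tensor $\phi(h^b,\cdot)$ with each remaining slot projected on $u^\perp$, and define $\phi[x,h^b]$ likewise. Apply Eq.~\eqref{treves} in the variable $h'-u$, to one factor of $I$ at a time. Without increasing the average, each $|\phi_l(h')|^2$ may be replaced by
\begin{equation}
(k+2)^{k-b}\,\frac{k!}{b!}\,\|\phi_l[h'^{\,b}]\|^2,
\end{equation}
with $b\in\{0,\dots,k\}$ chosen separately for each $l$.

Next, multiply $x_1$ and $x_2$ by independent uniform phases, and apply Eq.~\eqref{mahler} in both phases to every factor. By Jensen's inequality the average again does not increase if $G_T^{h',u}$ is replaced by $G_T^{h,u}$, and each $\phi_l[h'^{\,b}]$ by $\phi_l[h^b]$, $\phi_l[x_1,h^{b-1}]$ or $\phi_l[x_2,h^{b-1}]$. In all there are $3k+1$ options for each $l$, and we average over them.

Put $s_0=\|x_0\|^2/d$ and $g=h/\sqrt{1+s_0}$. Given $s_0$, the vector $g$ is uniform on the sphere $\|g\|^2=d$, and $u$ is proportional to $g+\sqrt{s_0d}\,w$, where $w$ is now a uniform unit vector in $g^\perp$. We keep only the event $1+s_0\ge k$, whose probability tends to one. Averaging over $x_1$ and $x_2$, we obtain
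\begin{equation}\label{almost}
I\ge\Bigl(\frac{k^{k-2}}{3k+1}\Bigr)^j\,\Av\,\mathbf 1_{1+s_0\ge k}\sum_{|T|=j}\sum_{\phi_T}\omega'_T\,\|G_T^{g,\,g+\sqrt{s_0d}\,w}\|^2 .
\end{equation}
Here $\nu_l'$, $Q_l'$ and $\omega_T'$ are defined as in Eqs.~\eqref{nuQ} and~\eqref{weights}, with $\phi_l[g^b]$ in place of $\phi_l(g^b,\cdot)$.

It remains to remove the projections. Given $g$ and $\phi_T$, let $\mathcal W$ be the set of $w$ such that $\|\phi_l(w,g^b,\cdot)\|^2\le\nu_l/\sqrt d$ for all $l\in T$ and $b<k$. The left hand side has mean at most $\nu_l/(d-1)$, so $\mathcal W$ has probability $1-O(d^{-1/2})$. We also have $\|\phi_l(g/\sqrt d,g^b,\cdot)\|^2\le\nu_l/d$. Since $u$ lies in the span of $g$ and $w$, for $w\in\mathcal W$ the projections change each tensor by $o(\sqrt{\nu_l})$. Thus $|\nu_l'-\nu_l|$ and the trace norm of $Q_l'-Q_l$ are $o(\nu_l)$.

Now $\omega_T$ is multilinear in the pairs $(\nu_l,Q_l)$. By H\"older's inequality, this multilinear form is bounded with respect to the trace norm by a constant that depends only on $j$. Since $\tr Q_l\le\nu_l$ and $\omega_T\ge\nu_T$, it follows that $\omega_T'\ge[1-o(1)]\,\omega_T$ on $\mathcal W$.

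Finally, $\mathcal W$ is invariant under changes of the phase of $w$, and the matrix in Eq.~\eqref{almost} is a polynomial in $\bar w$ with constant term $G_T$. Its mean square over the phase is at least $\|G_T\|^2$. Hence
\begin{equation}\label{lower}
I\ge[1-o(1)]\Bigl(\frac{k^{k-2}}{3k+1}\Bigr)^j\,\Av_g\sum_{|T|=j}\sum_{\phi_T}\omega_T\|G_T\|^2 .
\end{equation}
Since $3(3k+1)k^2(1+3/k)^k\le12e^3k^3<250k^3$, Eqs.~\eqref{upper} and~\eqref{lower} prove Eq.~\eqref{bessel}.

\end{document}
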